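# The Regret of R-DOCO: A Counterexample, a Correction, and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Xu and Pan state that their resilient algorithm R-DOCO has polylogarithmic individual regret for strongly convex losses with bounded gradients, whenever the trusted agents form a connected dominating set. We show that this theorem is false, so it cannot be proved at full strength. For scalar states and the original step size, we determine exactly on which networks it holds: those with a single non-adversarial agent, and regular networks in which every agent is trusted. There we prove the stated inequality, with its printed constants, from an $O(\ln T)$ bound. On every other network with such a dominating set, suitable quadratic losses and Byzantine messages give linear regret. On all networks with such a set, the regret for a run-dependent, positively weighted average of the trusted losses is $O(\ln T)$. All these results follow from one short potential argument, which needs no convergence theorem for matrix products.

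**Keywords:** distributed projected gradient descent; resilient online optimization; trusted agents; regret; counterexample

**MSC:** 68M14; 90C25

## 1. Introduction

In distributed online optimization, each agent of a network sees its own sequence of losses, and each is judged on the sum of all agents' losses. Under attack, some agents send arbitrary messages, and the sum is restricted to the others. For this setting, Kong, Xu and Pan [1] proposed R-DOCO, which filters incoming messages using trusted neighbors and then takes a projected gradient step. Their main result, Theorem 1 of [1], asserts that every non-adversarial agent $j$ has regret

$$Reg_T^j\le H_1+H_2(1+\ln T)+H_3(1+\ln T)^2 .\tag{1}$$

**This assertion is false.** Example 1 in Section 5 satisfies its hypotheses, has three agents and no attacker, and has regret exactly $2T/3$. The error is in inequality (27) of [1], which bounds an unweighted sum of gradient terms by a multiple of a weighted one, although the terms have no common sign.

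Earlier work points to the obstruction. Su and Vaidya [2] and Sundaram and Gharesifard [3] established limits on exact optimization in the presence of Byzantine agents. Even without attacks, row-stochastic averaging leads to the minimizer of a weighted objective [4]. Connected dominating sets of trusted nodes were used for consensus in [5]. The filter of R-DOCO comes from Zhao, He and Wang [6], whose offline guarantee concerns weighted averages of the trusted costs. In the online setting, Sahoo, Gokhale and Kalaimani [7] obtained $O(\ln^2T)$ weighted regret for a different filter, without constraints. Dong et al. [8] proved tight linear regret bounds, proportional to the squared gradient heterogeneity, for a server with robust aggregation.

Without attackers and with doubly stochastic weights, logarithmic regret is known; see [9] and Theorem 3.2 of the recent monograph [10]. The proofs in [1,7,10] first bound the distance to an average state, by unrolling the iteration and using geometric convergence of matrix products. They then insert that bound into a regret estimate.

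Our proof omits the first stage. Averaging lowers the weighted squared distance to the comparator by a variance term. We keep this term, and it pays for the disagreement among trusted agents in the same round. The potential and the lower bound on its decrease are due to Nedić and Liu [11], who built on work of Touri and used them for consensus. The telescoping is that of Hazan, Agarwal and Kale [12]. We combine these ingredients to prove (1) wherever it is true, to refute it everywhere else, and to obtain replacements valid under the original assumptions. No result of [1] is used.

Section 2 fixes the model, and Section 3 recalls the algorithm and constructs the weights. Section 4 contains the theorems and their proofs, Section 5 gives three examples, and Section 6 concludes.

Throughout, $P_\Omega$ is the projection onto $\Omega$. It is non-expansive and fixes the points of $\Omega$. A stochastic vector has nonnegative entries that sum to one.

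## 2. Network Model and Problem Formulation

### 2.1. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n\ge3$ nodes, with neighbor sets $N_i$. The nodes are partitioned into trusted nodes $S$, normal nodes $V_n$ and adversarial nodes $V_a$. The nodes of $H=S\cup V_n$ are called *honest*, and $n_0=|H|$. Each honest node $i$ knows its set of trusted neighbors $T_i=N_i\cap S$.

Adversarial nodes are Byzantine. They may send arbitrary real numbers, which may depend on the recipient and on the current honest states.

**Assumption 1.** *The set $S$ induces a connected subgraph, and every node outside $S$ has a neighbor in $S$.*

Let $D$ be the diameter of the subgraph induced by $S$. As in Lemma 2 of [1], put

$$\gamma=\frac1{1+\max_i|N_i|}.$$

Since $\mathcal G$ is connected and $n\ge3$, we have $\gamma\le1/3$. Any smaller positive $\gamma$ would serve equally well below.

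**Definition 1.** *The network is **balanced** if $n_0=1$, or if $S=\mathcal V$ and $\mathcal G$ is regular.*

### 2.2. Problem Formulation

States are scalars, as in Section 3 of [1], where the filter sorts them. The constraint set $\Omega\subset\mathbb R$ is nonempty, closed and convex. At time $t$, honest node $i$ plays $x_i(t)\in\Omega$ and receives a loss $f_t^i$. The regret of $j\in H$ is

$$Reg_T^j=\sum_{t=1}^T\sum_{i\in H}f_t^i(x_j(t))-\min_{z\in\Omega}\sum_{t=1}^T\sum_{i\in H}f_t^i(z).$$

**Assumption 2.** *On $\Omega$, each $f_t^i$ is continuously differentiable and $\mu$-strongly convex, and $|(f_t^i)'|\le L$.*

For $x,y\in\Omega$, this gives $\mu|x-y|\le|(f_t^i)'(x)-(f_t^i)'(y)|\le 2L$. Hence

$$\operatorname{diam}\Omega\le 2L/\mu .\tag{2}$$

In particular, the assumption has to be read on $\Omega$, because no function satisfies it on all of $\mathbb R$.

## 3. R-DOCO Algorithm

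### 3.1. Algorithm Description

The states $x_i(1)\in\Omega$ are arbitrary. This covers the initialization in [1], where $x_i(1)$ results from a projection. At time $t\ge1$, each honest node $i$ performs two steps.

**Filter.** Its *window* is the smallest interval containing the states $x_k(t)$ with $k\in T_i\cup\{i\}$. Let $R_i(t)$ consist of $i$ and the neighbors whose messages lie in the window. Let $d_i(t)$ be the mean of these $|R_i(t)|$ values.

**Update.** With $g_i(t)=(f_t^i)'(x_i(t))$, it sets

$$x_i(t+1)=P_\Omega[d_i(t)-\alpha(t)g_i(t)],\qquad \alpha(t)=\frac1{\lambda t},\qquad\lambda=n_0\mu\gamma^{n_0}.\tag{3}$$

This is the step size in Theorem 1 of [1]. Since $n_03^{-n_0}\le1/3$, we have $\lambda\le\mu/3$. Also, $T_i\cup\{i\}\subseteq R_i(t)$, and each retained value has weight at least $\gamma$ in $d_i(t)$.

### 3.2. Transition Matrix and Weights

A *transition matrix* at time $t$ is any row-stochastic matrix $M(t)$, indexed by $S\times S$, such that for all $i\in S$,

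$$d_i(t)=\sum_{k\in S}M_{ik}(t)x_k(t),\qquad M_{ik}(t)\ge\gamma\quad\text{for }k\in T_i\cup\{i\}.\tag{4}$$

Fix a run and a horizon $T$. *Weights with floor $p>0$* are stochastic vectors $\pi(1),\dots,\pi(T+1)$ on $S$, with all entries at least $p$, such that for some choice of transition matrices,

$$\pi(t)^{\mathsf T}=\pi(t+1)^{\mathsf T}M(t),\qquad 1\le t\le T.\tag{5}$$

Matrix representations of this kind are standard [3,6], and (5) defines Kolmogorov's absolute probability sequences (see [11]).

**Lemma 1.** *Under Assumption 1, for every run and horizon there are weights with floor $\gamma^D$.*

**Proof.** The endpoints of a trusted node's window are trusted states. Write each retained untrusted value as a convex combination of these endpoints. This gives (4).

Put $M(t)=M(T)$ for $t>T$. Choose any stochastic vector $\pi(T+D+1)$, and define the earlier vectors by the recursion in (5). Any two trusted nodes are joined within $S$ by a walk of exactly $D$ steps, if pauses are allowed. Hence every entry of a product of $D$ transition matrices is at least $\gamma^D$. For $t\le T+1$, the vector $\pi(t)$ is a convex combination of the rows of such a product. □

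## 4. Main Results

For $p>0$, define

$$K_j(p)=\frac12+\frac{9D}{p\gamma}\quad(j\in S),\qquad K_j(p)=\frac5\gamma+\frac{4D}{p\gamma^3}\quad(j\in V_n).$$

**Theorem 1 (Agent's Regret).** *Let Assumption 1 hold, and let the honest nodes run (3).*

*(a) Suppose the network is balanced and Assumption 2 holds. Then for every attack, every $j\in H$ and every $T\ge1$,*

$$Reg_T^j\le\Big(\frac12+\frac{9n_0D}{\gamma}\Big)\frac{L^2(1+\ln T)}{\mu\gamma^{n_0}}\le\frac{4n_0L^2}{\mu\gamma^{2n_0}}(1+\ln T).\tag{6}$$

*(b) Suppose the network is not balanced. Then there are an attack and time-independent quadratic losses on $\Omega=[0,1]$, satisfying Assumption 2 with $\mu=L=1$, for which $Reg_T^j/T$ has a positive limit. This holds for every initialization and every $j\in H$.*

*(c) Suppose Assumption 2 holds. Put $F_t=n_0^{-1}\sum_{i\in H}f_t^i$ and $\delta_t=\max_{i\in S}\sup_\Omega|(f_t^i)'-F_t'|$. Then for every attack, every $j\in H$ and every $T\ge1$,*

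$$Reg_T^j\le K_j(\gamma^D)\frac{L^2(1+\ln T)}{\mu\gamma^{n_0}}+\frac{3n_0}{4\mu}\sum_{t=1}^T\delta_t^2 .$$

*If the network has a normal node, the factor $3/4$ cannot be replaced by a number below $1/2$.*

**Remark 1.** The coefficient $4n_0L^2/(\mu\gamma^{2n_0})$ is one of the summands of $H_2$ in [1], where it appears inside the constant $M_1$. All other terms of the printed bound are nonnegative. Thus (6) implies (1) with its printed constants. The printed $H_3$ contains a further factor $(1+\ln T)^2$, but with or without it, the right side of (1) is $o(T)$. So Theorem 1 of [1] holds on a network if and only if that network is balanced.

All three parts follow from the next estimate. It allows the run to be scored by functions $\varphi_t^i$ that differ from the losses driving it.

**Theorem 2 (Weighted Regret).** *Let Assumptions 1 and 2 hold. Consider any run of (3), and let $\pi$ be weights with floor $p$. For $i\in S$, let $\varphi_t^i$ satisfy the conditions of Assumption 2, with $|(\varphi_t^i)'-(f_t^i)'|\le\delta_t$ on $\Omega$. Then for all $j\in H$ and $z\in\Omega$,*

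$$\sum_{t=1}^T\sum_{i\in S}\pi_i(t+1)\big[\varphi_t^i(x_j(t))-\varphi_t^i(z)\big]\le K_j(p)\frac{L^2}{\lambda}(1+\ln T)+\frac3{4\mu}\sum_{t=1}^T\delta_t^2 .\tag{7}$$

**Remark 2.** Take $\varphi_t^i=f_t^i$, $\delta_t=0$, and the weights of Lemma 1. Then every honest node has $O(\ln T)$ regret for a weighted average of the trusted losses, however many adversaries there are. Each trusted loss has weight at least $\gamma^D$. As in [7], the weights depend on the whole run. We do not claim that the dependence of (7) on the network is optimal.

### Proof of the Main Result

Let $I(t)$ be the smallest interval containing all trusted states at time $t$, and let $s(t)$ be its length. By (4), $d_i(t)\in I(t)$ for every $i\in S$. Fix $j\in H$ and $z\in\Omega$, and put

$$u(t)=\operatorname{dist}(x_j(t),I(t)),\qquad W(t)=\sum_{i\in S}\pi_i(t)\big(x_i(t)-z\big)^2 .$$

If $j$ is trusted, then $u(t)=0$. We omit the argument $t$ when no confusion can arise.

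The first lemma says that averaging lowers $W$ by at least a multiple of $s^2$. It is a variant of Lemmas 2 and 3 of [11].

**Lemma 2.** *The quantity $E(t)=W(t)-\sum_{i\in S}\pi_i(t+1)(d_i(t)-z)^2$ is nonnegative, and $p\gamma\,s(t)^2\le2D\,E(t)$.*

**Proof.** By (4),

$$\sum_kM_{ik}(x_k-z)^2=(d_i-z)^2+\sum_kM_{ik}(x_k-d_i)^2 .$$

Averaging over $i$ with the weights $\pi_i(t+1)$ and using (5) gives

$$E=\sum_{i\in S}\pi_i(t+1)\sum_{k\in S}M_{ik}(x_k-d_i)^2\ge0 .$$

Join a node with the smallest trusted state to one with the largest, by a shortest path in $S$. This path has at most $D$ edges. If $k$ follows $i$ on it, then row $i$ contributes to $E$ at least

$$p\gamma\big[(x_i-d_i)^2+(x_k-d_i)^2\big]\ge\tfrac12p\gamma(x_i-x_k)^2 .$$

These rows are distinct, and the increments along the path sum to $s$. The Cauchy–Schwarz inequality completes the proof. □

The second lemma is needed only when $j$ is a normal node.

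**Lemma 3.** *If $j\in V_n$, then $\gamma\sum_{t=1}^Tu(t)\le\sum_{t=1}^T\big(s(t)+4L\alpha(t)\big)$.*

**Proof.** Let $k$ be a trusted neighbor of $j$. Every value retained by $j$ lies within distance $u$ of $I$. One of them, $x_k$, lies in $I$ and has weight at least $\gamma$. Distance to an interval is convex, so $\operatorname{dist}(d_j,I)\le(1-\gamma)u$. Since $d_k\in I$ and $P_\Omega$ is non-expansive,

$$u(t+1)\le|x_j(t+1)-x_k(t+1)|\le(1-\gamma)u(t)+s(t)+2L\alpha(t).$$

Sum over $t$, and use $u(1)\le2L/\mu\le2L\alpha(1)$, which follows from (2). □

**Proof of Theorem 2.** Fix $t$ and $i\in S$. The Lipschitz bound and strong convexity of $\varphi_t^i$ give

$$\varphi_t^i(x_j)-\varphi_t^i(z)\le L(u+s)+g_i(x_i-z)+\delta_t|x_i-z|-\frac\mu2(x_i-z)^2 .$$

We apply three elementary estimates to the right side:

$$\begin{aligned}
g_i(x_i-z)&\le g_i(d_i-z)+Ls,\\
\delta_t|x_i-z|-\frac{\mu-\lambda}2(x_i-z)^2&\le\frac{3\delta_t^2}{4\mu},\\
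-\frac\lambda2(x_i-z)^2&\le-\frac\lambda2W+Ls .
\end{aligned}$$

The first holds because $x_i,d_i\in I$. The second follows by completing the square, since $\mu-\lambda\ge2\mu/3$. For the third, (2) gives $(x_k-z)^2-(x_i-z)^2\le4Ls/\mu$ for every $k\in S$. Average this with the weights $\pi_k(t)$, and use $\lambda\le\mu/3$. Together, the estimates yield

$$\varphi_t^i(x_j)-\varphi_t^i(z)\le g_i(d_i-z)-\frac\lambda2W+L(u+3s)+\frac{3\delta_t^2}{4\mu}.\tag{8}$$

Next, non-expansiveness of the projection gives

$$(x_i(t+1)-z)^2\le(d_i-z)^2-2\alpha g_i(d_i-z)+\alpha^2L^2 .$$

Averaging with the weights $\pi_i(t+1)$, we obtain

$$\sum_{i\in S}\pi_i(t+1)g_i(d_i-z)\le\frac{W(t)-W(t+1)-E(t)}{2\alpha(t)}+\frac{\alpha(t)L^2}2 .\tag{9}$$

Now average (8) with the same weights and insert (9). Since $1/\alpha(t)=\lambda t$, the terms containing $W$ equal $\frac\lambda2[(t-1)W(t)-tW(t+1)]$. Their sum over $t$ is $-\frac\lambda2TW(T+1)\le0$. The left side of (7) is therefore at most

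$$\sum_{t=1}^T\Big[\frac{\alpha L^2}2+Lu+3Ls-\frac E{2\alpha}+\frac{3\delta_t^2}{4\mu}\Big].\tag{10}$$

It remains to pay for the disagreement. For any $b\ge0$, Lemma 2 and the arithmetic–geometric mean inequality give

$$bs\le b\sqrt{\frac{2DE}{p\gamma}}\le\frac E{2\alpha}+\frac{\alpha b^2D}{p\gamma}.\tag{11}$$

If $j\in S$, then $u=0$, and we use (11) with $b=3L$. If $j\in V_n$, we first replace $\sum Lu$ by $\sum(Ls+4L^2\alpha)/\gamma$ using Lemma 3. We then use (11) with $b=(3+1/\gamma)L\le2L/\gamma$.

In both cases $E$ cancels, and (10) is at most

$$K_j(p)L^2\sum_{t=1}^T\alpha(t)+\frac3{4\mu}\sum_{t=1}^T\delta_t^2 .$$

Finally, $\sum_{t=1}^T\alpha(t)\le(1+\ln T)/\lambda$. □

**Proof of Theorem 1.** *(a)* In a balanced network, $S=H$. If $n_0=1$, then $M(t)=(1)$. Otherwise every message is retained and all degrees are equal, so the averaging matrix is symmetric. In both cases, the uniform vectors are weights with floor $1/n_0$. Apply (7) with $\varphi_t^i=f_t^i$ and multiply by $n_0$. This gives the first inequality of (6).

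The second inequality is immediate if $n_0=1$, since then $D=0$. Otherwise $n_0=n\ge3$ and $D\le n-1$. Using $9n\le4\cdot3^{n-1}\le4\gamma^{-(n-1)}$, we get

$$\frac12+\frac{9nD}\gamma\le\frac{9n^2}\gamma\le4n\gamma^{-n}.$$

*(b)* Take $\Omega=[0,1]$ and $f_t^i(x)=\frac12(x-c_i)^2$, with $c_i\in[0,1]$. If $\bar c$ is the mean of the $c_i$ over $H$, then

$$Reg_T^j=\frac{n_0}2\sum_{t=1}^T(x_j(t)-\bar c)^2 .$$

Suppose that for every $T$ there are weights, with a floor independent of $T$, for which $\sum_{i\in S}\pi_i(t)c_i$ equals a fixed number $c^*$. Then (7), with $\varphi_t^i=f_t^i$ and $z=c^*$, gives $\sum_t(x_j(t)-c^*)^2=O(\ln T)$. By Cauchy–Schwarz, $\sum_t|x_j(t)-c^*|=o(T)$. Hence

$$\lim_{T\to\infty}\frac{Reg_T^j}T=\frac{n_0}2(c^*-\bar c)^2\qquad\text{for every }j\in H.\tag{12}$$

It suffices to arrange that $c^*\ne\bar c$.

*Case 1: there is a normal node.* Put $c_i=0$ on $S$ and $c_i=1$ on $V_n$. Under any attack, the weights of Lemma 1 give $c^*=0$, whereas $\bar c=|V_n|/n_0>0$.

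*Case 2: there is no normal node.* Since the network is not balanced, $|S|=n_0\ge2$, and one of the following holds.

- The subgraph induced by $S$ is not regular. Let all adversaries, if there are any, always send the value $2$. This value is always rejected.
- That subgraph is regular and $V_a\ne\emptyset$. Choose one adversary and a trusted neighbor $i_0$ of it. Let this adversary send $x_{i_0}(t)$ to $i_0$ at each time $t$, and let all other adversarial messages equal $2$.

In either situation, the numbers $r_i=|R_i(t)|$ for $i\in S$ are independent of $t$ and are not all equal. We may take the constant transition matrix with $M_{ik}=1/r_i$ for $k\in T_i$ and the remaining mass on the diagonal.

The vector $\pi_i=r_i/\sum_{k\in S}r_k$ satisfies $\pi_iM_{ik}=\pi_kM_{ki}$, so it gives constant weights. Put $c_i=1$ at one node where $r_i$ is largest, and $c_i=0$ elsewhere. Then $c^*=\max_i\pi_i>1/n_0=\bar c$.

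*(c)* Apply (7) with $\varphi_t^i=F_t$ for all $i$ and the weights of Lemma 1, and multiply by $n_0$. For the last assertion, consider Case 1 above. There $\mu=1$ and $\delta_t=\bar c$, so (12) gives $Reg_T^j\sim\frac{n_0}2\sum_t\delta_t^2$. □

**Remark 3.** In the instances of part (b), $\sum_t|x_i(t)-x_j(t)|=o(T)$ for all honest $i$ and $j$. The network regret, which evaluates each $f_t^i$ at $x_i(t)$, therefore differs from $Reg_T^j$ by $o(T)$. Thus Theorem 2 of [1] also fails on every unbalanced network.

**Remark 4.** The analysis in [1] evaluates the gradient at $x_i(t)$, as we do. Our results also hold if it is evaluated at $d_i(t)$. The derivation of (8) uses only that the evaluation point lies in $I(t)$.

## 5. Numerical Examples

The following values are exact and involve no simulation. In each example, the graph is the path $1-2-3$, the constraint set is $[0,1]$, and $f_t^i(x)=\frac12(x-c_i)^2$.

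**Example 1 (a direct counterexample).** Let node 2 be trusted and nodes 1 and 3 be normal. Take $c=(1,0,1)$ and $x_2(1)=0$. The window of node 2 is the single point $x_2(t)$, and its gradient vanishes at $0$. Hence $x_2(t)=0$ for all $t$, whatever the step sizes. The best fixed decision is $2/3$, so

$$Reg_T^2=\frac32\Big(\frac23\Big)^2T=\frac{2T}3 .$$

This contradicts (1) without using Section 4. By (12), the same growth rate occurs under (3) for every initialization.

**Example 2 (all nodes trusted).** Let $S=\mathcal V$ and $c=(0,1,0)$. Then $\pi=(2,3,2)/7$, $c^*=3/7$ and $\bar c=1/3$. By (12), $Reg_T^j/T\to2/147$.

**Example 3 (one adversary).** Let nodes 1 and 2 be trusted, with $c_1=0$ and $c_2=1$. Let node 3 be adversarial and return to node 2 its own state. Then $\pi=(2,3)/5$, $c^*=3/5$ and $\bar c=1/2$. By (12), $Reg_T^j/T\to1/100$.

## 6. Conclusions

Under Assumptions 1 and 2, the regret bound claimed for R-DOCO in [1] holds exactly on balanced networks, where the regret is in fact $O(\ln T)$. On general networks satisfying these assumptions, the algorithm has logarithmic regret for a weighted average of the trusted losses. Its unweighted regret is logarithmic up to a heterogeneity term, which cannot be removed when normal nodes are present. The proof needs only a weighted squared distance and the variance lost in each averaging step. We have not treated vector-valued filters or time-varying trusted sets.
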